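\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{A sum rule proof of the optimal Wasserstein rate\\ for the Harmonic ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the empirical measure of the harmonic ensemble with
$N$ points is at expected $W_2$ distance $O(N^{-1/d})$ from the volume form.
A single argument covers every compact manifold of dimension $d\geq 2$. It needs
no estimate of the kernel away from the diagonal, because the variance of a linear
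statistic is controlled by one integration by parts. The known rates for projection
kernels, the spherical ensemble and the zeros of the spherical Gaussian Analytic
Function follow in a few more lines.
\end{abstract}

\noindent\textbf{Keywords:} Determinantal Point Process $\cdot$ Harmonic ensemble
$\cdot$ Wasserstein distance $\cdot$ Sum rule

\section{Introduction}

The harmonic ensemble is the Determinantal Point Process (DPP) built from the first
$N$ eigenfunctions of the Laplacian on a compact manifold. It describes free fermions
in their ground state, and its points repel each other. The Wasserstein distance $W_2$
detects this repulsion on surfaces. There, independent points miss the best possible
rate $N^{-1/2}$ by a factor $\sqrt{\log N}$ \cite{AST}, and the harmonic ensemble
does not.

Borda, Grabner and Matzke \cite{BGM} proved this on $\mathbb{S}^2$ and for a variant on
$\mathbb{T}^2$, and they also treated the spherical ensemble. Garc\'ia Arias \cite{GA1}
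obtained the optimal rate $N^{-1/d}$ on homogeneous manifolds of dimension $d\geq3$ and
on two-point homogeneous manifolds of dimension $d\geq 2$. This is the theorem we set out
to reprove. Its hard step is a variance bound, which \cite{GA1}, following \cite{LMO},
derives from asymptotics of Jacobi polynomials, a splitting of a double integral into
three regions, and a comparison of fractional Sobolev seminorms. The same author has
since reached all compact manifolds and all $W_p$ \cite{GA2}. That proof triangulates
the manifold, maps the pieces to cubes, and applies the multiscale theorem of
\cite{BDG}, which calls for the variance of the number of points in deformed cubes of
all sizes.

Thus the rates below are known, and what we offer is a simpler way to them. We keep the
outline of \cite{BGM,GA1}, a smoothing inequality followed by a variance bound, and prove
both steps in full.
\begin{itemize}
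\item The variance is a sum of squared matrix elements between occupied and empty
eigenfunctions. If each term is weighted by the difference of the two eigenvalues, the
sum can be computed exactly. This gives the required bound at once
(Lemma~\ref{lem:var}), with no special functions, fractional norms or decomposition of
the manifold.
\item The smoothing inequality is read off directly from an optimal pair in Kantorovich
duality (Lemma~\ref{lem:smooth}).
\item On a general manifold the only deep input is H\"ormander's local Weyl law on the
diagonal, which \cite{GA1} and \cite{GA2} both use. For the theorem of \cite{GA1} quoted
above it is not needed (Section~\ref{sec:hom}).
\end{itemize}

The exact identity is the Thomas--Reiche--Kuhn sum rule, or $f$-sum rule, of quantum
mechanics. See \cite{HS} for its use in spectral theory. Dividing it by an energy gap is
a familiar way to bound fluctuations in insulators. Here we create a gap of the right
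size by setting aside the top occupied levels. Spectral windows already appear in the
variance estimates of \cite{DL} and \cite{TGG}, and the window bound \eqref{eq:window} is
among the tools of \cite{GA2}. The closest statement to Lemma~\ref{lem:var} that we know
is due to Tran, Gupta and Ghosh \cite[Theorem 2.1]{TGG}. They bound the variance by
$\|f\|_\infty^2+\frac{\pi^2}{6}\|\nabla f\|_\infty^2$ times the largest number of
frequencies in a unit window. To remove the logarithm we use $L^2$ norms instead, and a
window whose width is the frequency of $f$. We do not recover the limit of the variance
found in \cite{LMO,GA1}, nor the range $p>2$ of \cite{GA2}.

\section{Background}

Let $\M$ be a smooth compact connected Riemannian manifold, with no boundary and of
dimension $d\geq2$. Integrals and $L^2$ norms refer to the volume $\Vol$ of total mass
one. The constants in $\lesssim$, $\approx$ and $O(\cdot)$ depend only on $\M$.

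Fix a real orthonormal basis $\varphi_0=1,\varphi_1,\dots$ of eigenfunctions of
$\Delta=-\operatorname{div}\nabla$, with eigenvalues
$0=\lambda_0<\lambda_1\leq\lambda_2\leq\cdots$, and put $\hat f(m)=\int f\varphi_m$.
Weyl's law, in its crudest form, says that
\begin{equation}\label{eq:weyl}
\lambda_m\approx m^{2/d},\qquad m\geq1.
\end{equation}
Its local form \cite{Hor} provides $c_\M>0$ such that, uniformly in $x\in\M$ and
$R\geq0$,
\begin{equation}\label{eq:local}
\sum_{\sqrt{\lambda_j}\leq R}\varphi_j(x)^2=c_\M R^d+O\big((1+R)^{d-1}\big).
\end{equation}

The heat kernel $p_t(x,y)=\sum_m e^{-\lambda_mt}\varphi_m(x)\varphi_m(y)$ is a
probability density in $y$, and
\begin{equation}\label{eq:heat}
\int \dist(x,y)^2\,p_t(x,y)\,dy\leq C_\M t .
\end{equation}
Indeed, $\dist^2$ is smooth near the diagonal, so there is a smooth $h\geq\dist^2$ on
$\M\times\M$ with $h(x,x)=0$. The integral $\int h(x,y)p_t(x,y)\,dy$ tends to $0$ as
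$t\to0$, and by the heat equation its derivative in $t$ is at most
$C_\M=\max|\Delta_yh|$.

\subsection{Determinantal Point Processes}

For random points $x_1,\dots,x_N\in\M$, with $N\geq2$, we write
\[
\mu_N=\frac1N\sum_{n=1}^N\delta_{x_n},\qquad S(f)=\sum_{n=1}^Nf(x_n).
\]
The first intensity $\rho_1$ is defined by $\E S(f)=\int f\rho_1$.

Orthonormal functions $f_0,\dots,f_{N-1}$ determine a \emph{projection DPP}. It has
exactly $N$ points, and its joint intensities are the determinants $\det(K(x_i,x_l))$ of
the kernel $K(x,y)=\sum_{j<N}f_j(x)\overline{f_j(y)}$, see \cite[Chapter 4]{HKPV}. In
particular $\rho_1(x)=K(x,x)$, and for $f$ real and bounded
\begin{equation}\label{eq:var}
\begin{aligned}
\Var S(f)&=\int f(x)^2K(x,x)\,dx-\iint f(x)f(y)|K(x,y)|^2\,dx\,dy\\
&=\int f(x)^2K(x,x)\,dx-\sum_{j,k<N}\Big|\int f f_j\overline{f_k}\Big|^2 .
\end{aligned}
\end{equation}

The \emph{harmonic ensemble} with cutoff $L\geq\sqrt{\lambda_1}$ is the case
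$f_j=\varphi_j$ and $N=\#\{j:\sqrt{\lambda_j}\leq L\}$. From \eqref{eq:local} and its
integral over $\M$ we get
\begin{equation}\label{eq:diag}
N\approx L^d,\qquad K(x,x)=N+O(L^{d-1}).
\end{equation}
We also have
\begin{equation}\label{eq:window}
\sum_{L-r<\sqrt{\lambda_j}\leq L}\varphi_j(x)^2\lesssim(1+r)L^{d-1},\qquad r>0.
\end{equation}
For $r\leq L$ this is the difference of \eqref{eq:local} at $R=L$ and $R=L-r$. For $r>L$
it follows from \eqref{eq:diag}.

The \emph{spherical ensemble} is a projection DPP on $\mathbb{S}^2$. All we use about its
kernel is the formula $|K(x,y)|^2=N^2\big(\frac{1+\langle x,y\rangle}{2}\big)^{N-1}$,
which is \cite[(3)]{BGM} in our normalization.

\subsection{Wasserstein distance}

For a probability $\mu$ on $\M$, the number $W_2^2(\mu,\Vol)$ is the minimum of
$\int\dist(x,y)^2\,d\gamma$ over the probabilities $\gamma$ on $\M\times\M$ with
marginals $\mu$ and $\Vol$. We use Kantorovich duality \cite[Theorem 5.10]{Vil} in the
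following form. There are a minimizer $\gamma$ and Lipschitz functions $u,\psi$ with
\begin{equation}\label{eq:dual}
u(x)+\psi(y)\leq\dist(x,y)^2\quad\text{for all }x,y,\qquad
\text{with equality $\gamma$-almost everywhere.}
\end{equation}

Any $N$ points satisfy $W_2(\mu_N,\Vol)\gtrsim N^{-1/d}$, since for small $c$ the balls of
radius $cN^{-1/d}$ around them miss half of the volume. This is the sense in which the
rate $N^{-1/d}$ is optimal.

\section{Main results}

We state the bounds for $\E W_2^2$. Those for $\E W_2$ follow from
$\E W_2\leq(\E W_2^2)^{1/2}$.

\begin{theorem}\label{thm:proj}
A projection DPP on $\M$ with $K(x,x)=N$ satisfies
\begin{itemize}
\item $\E W_2^2(\mu_N,\Vol)\lesssim N^{-2/d}$ if $d\geq3$,
\item $\E W_2^2(\mu_N,\Vol)\lesssim N^{-1}\log N$ if $d=2$.
\end{itemize}
\end{theorem}

The main theorem says that for the harmonic ensemble the logarithm disappears, and that
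no symmetry is required. It contains all the Wasserstein bounds for this ensemble in
\cite{GA1}.

\begin{theorem}\label{thm:main}
On every compact connected manifold without boundary of dimension $d\geq2$, the harmonic
ensemble satisfies
\[
\E W_2^2(\mu_N,\Vol)\lesssim N^{-2/d}.
\]
\end{theorem}

For completeness we include the two remaining main results of \cite{GA1}. They play no
part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sph}
The spherical ensemble satisfies $\E W_2^2(\mu_N,\Vol)\lesssim N^{-1}$.
\end{theorem}

\begin{theorem}\label{thm:gaf}
Let $F(z)=\sum_{n=0}^N\xi_n\binom Nn^{1/2}z^n$, with $\xi_n$ independent standard complex
Gaussians, be the spherical Gaussian Analytic Function (GAF). Its zeros, placed on
$\mathbb{S}^2$ by stereographic projection, satisfy
$\E W_2^2(\mu_N,\Vol)\lesssim N^{-1}$.
\end{theorem}

\section{Proofs}

\subsection{Smoothing inequality}

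Up to constants, the next inequality is a case of Borda's \cite[Theorem 5]{Bor}. It is
derived there from Peyre's estimate \cite{Pey}, which rests on the Benamou--Brenier
formula. Ledoux \cite{Led} proved estimates of Peyre's type by duality and the Hopf--Lax
semigroup. We also use duality, together with the standard fact that the gradient of an
optimal potential is controlled by the displacement.

\begin{lemma}\label{lem:smooth}
For any $x_1,\dots,x_N\in\M$ and $t>0$,
\[
W_2^2(\mu_N,\Vol)\leq2C_\M t+4A^2,\qquad\text{where}\quad
A^2=\frac1{N^2}\sum_{m\geq1}\frac{e^{-2\lambda_mt}}{\lambda_m}S(\varphi_m)^2 .
\]
\end{lemma}

\begin{proof}
Put $W=W_2(\mu_N,\Vol)$ and take $\gamma,u,\psi$ as in \eqref{eq:dual}. If equality holds
at $(x,y)$, then for all $z$
\[
\psi(z)-\psi(y)\leq\dist(x,z)^2-\dist(x,y)^2
\leq\dist(y,z)\big(2\dist(x,y)+\dist(y,z)\big).
\]
Since $\psi$ is differentiable $\Vol$-almost everywhere, this gives
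$|\nabla\psi(y)|\leq2\dist(x,y)$ for $\gamma$-almost every $(x,y)$. Hence
$\sum_m\lambda_m\hat\psi(m)^2=\|\nabla\psi\|_2^2\leq4W^2$.

Next, integrate the inequality \eqref{eq:dual} against $p_t(x,y)\,dy$. By
\eqref{eq:heat},
\[
u(x)+\int\psi+\sum_{m\geq1}e^{-\lambda_mt}\hat\psi(m)\varphi_m(x)\leq C_\M t .
\]
Average this over $x_1,\dots,x_N$. As $\int u\,d\mu_N+\int\psi=W^2$, the Cauchy--Schwarz
inequality yields
\[
W^2\leq C_\M t+2WA\leq C_\M t+\tfrac12W^2+2A^2 .\qedhere
\]
\end{proof}

Taking expectations reduces the problem to the variances of the $S(\varphi_m)$.

\begin{lemma}\label{lem:sum}
Fix $0\leq b\leq 2/d$. Suppose that a process with $N$ points satisfies
\[
\|\rho_1-N\|_2\lesssim N^{1-1/d},\qquad
\Var S(\varphi_m)\lesssim N\Big(\frac mN\Big)^{b}\quad\text{for all }m\geq1 .
\]
If $b>0$ or $d\geq3$, then $\E W_2^2(\mu_N,\Vol)\lesssim_b N^{-2/d}$. If $b=0$ and $d=2$,
then $\E W_2^2(\mu_N,\Vol)\lesssim N^{-1}\log N$.
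\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smooth} with $t=N^{-2/d}$. For $m\geq1$,
\[
\E S(\varphi_m)^2=\Big(\int(\rho_1-N)\varphi_m\Big)^2+\Var S(\varphi_m).
\]
By Bessel's inequality, the first terms contribute at most
$\lambda_1^{-1}N^{-2}\|\rho_1-N\|_2^2\lesssim N^{-2/d}$ to $\E A^2$. By \eqref{eq:weyl},
the variances contribute at most a constant times
\[
N^{-2/d}\cdot\frac1N\sum_{m\geq1}g\Big(\frac mN\Big),\qquad
g(s)=s^{b-2/d}e^{-\kappa s^{2/d}},
\]
for some $\kappa=\kappa(\M)>0$. The function $g$ decreases, so
$\frac1N\sum g(m/N)\leq\int_0^\infty g$. This integral is finite unless $b=0$ and $d=2$.
In that case $\frac1N\sum g(m/N)=\sum e^{-\kappa m/N}/m\lesssim\log N$.
\end{proof}

\subsection{Finite projection kernels}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Here $\rho_1=N$, and dropping the last sum in \eqref{eq:var} gives
$\Var S(\varphi_m)\leq N$. Apply Lemma~\ref{lem:sum} with $b=0$.
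\end{proof}

\subsection{Harmonic ensemble}

The following inequality takes the place of all the analysis of the kernel.

\begin{lemma}\label{lem:var}
For the harmonic ensemble, every real $f\in C^\infty(\M)$ and every $r>0$ satisfy
\[
\Var S(f)\leq\int f^2\sum_{L-r<\sqrt{\lambda_j}\leq L}\varphi_j^2
\;+\;\frac1{rL}\int|\nabla f(x)|^2K(x,x)\,dx .
\]
\end{lemma}

\begin{proof}
Let $a_{jk}=a_{kj}=\int f\varphi_j\varphi_k$. These are the coefficients of $f\varphi_j$,
so $\sum_ka_{jk}^2=\int f^2\varphi_j^2$, and \eqref{eq:var} becomes
\begin{equation}\label{eq:block}
\Var S(f)=\sum_{j<N\leq k}a_{jk}^2 .
\end{equation}
We have $|\nabla(f\varphi_j)|^2=|\nabla f|^2\varphi_j^2
+\nabla\varphi_j\cdot\nabla(f^2\varphi_j)$, and the last term integrates by parts to
$\lambda_j\int f^2\varphi_j^2$. Therefore
\[
\sum_{k\geq0}(\lambda_k-\lambda_j)a_{jk}^2
=\int|\nabla(f\varphi_j)|^2-\lambda_j\int f^2\varphi_j^2=\int|\nabla f|^2\varphi_j^2 .
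\]
Add these identities for $j<N$. The terms with $k<N$ cancel by antisymmetry, leaving the
sum rule
\begin{equation}\label{eq:rule}
\sum_{j<N\leq k}(\lambda_k-\lambda_j)a_{jk}^2=\int|\nabla f(x)|^2K(x,x)\,dx,
\end{equation}
in which every term is nonnegative.

Now split \eqref{eq:block} according to $j$. An index with $\sqrt{\lambda_j}>L-r$
contributes at most $\sum_ka_{jk}^2=\int f^2\varphi_j^2$. For the other indices and
$k\geq N$,
\[
\lambda_k-\lambda_j\geq\big(L-\sqrt{\lambda_j}\big)\big(L+\sqrt{\lambda_j}\big)\geq rL,
\]
so together they contribute at most \eqref{eq:rule} divided by $rL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\geq1$, and take $f=\varphi_m$ and $r=\sqrt{\lambda_m}\gtrsim1$ in
Lemma~\ref{lem:var}. Then $\|f\|_2=1$ and $\|\nabla f\|_2=r$. By \eqref{eq:window},
\eqref{eq:diag} and \eqref{eq:weyl},
\[
\Var S(\varphi_m)\lesssim rL^{d-1}+\frac{r^2L^d}{rL}=2rL^{d-1}
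\approx N\Big(\frac mN\Big)^{1/d}.
\]
Also $\|\rho_1-N\|_2\lesssim N^{1-1/d}$ by \eqref{eq:diag}. Apply Lemma~\ref{lem:sum} with
$b=1/d$.
\end{proof}

\subsection{Homogeneous and two-point homogeneous manifolds}\label{sec:hom}

The proof is complete, but it is worth checking that H\"ormander's theorem carries none
of the weight in the cases where \cite{GA1} found the optimal rate. The left side of
\eqref{eq:local} does not depend on the choice of eigenbasis, so it is invariant under
isometries. If these act transitively, it is constant and equals
$\#\{j:\lambda_j\leq R^2\}$.
\begin{itemize}
\item If $\M$ is homogeneous and $d\geq3$, then $K(x,x)=N$ and Theorem~\ref{thm:proj}
applies, as observed in \cite{BGM,GA1}. Its proof used \eqref{eq:weyl} but not
\eqref{eq:local}.
\item The two-point homogeneous surfaces are, up to scale, $\mathbb{S}^2$ and
$\mathbb{RP}^2$. The eigenvalues are $\ell(\ell+1)$ with multiplicity $2\ell+1$, where
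$\ell\geq0$ is arbitrary on $\mathbb{S}^2$ and even on $\mathbb{RP}^2$. Summing an
arithmetic progression gives the counts $R^2+O(1+R)$ and $\frac12R^2+O(1+R)$, which is
\eqref{eq:local}.
\item On a flat torus, \eqref{eq:local} is Gauss's elementary count of the lattice points
in a ball.
\end{itemize}

\subsection{Spherical ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:sph}]
Let $\lambda_m=\ell(\ell+1)$, and let $P_\ell$ be the Legendre polynomial, so that
$P_\ell(1)=1$ and $|P_\ell'|\leq\lambda_m/2$ on $[-1,1]$. By the Funk--Hecke formula,
$\varphi_m$ is an eigenfunction of the integral operator with kernel $|K(x,y)|^2$, with
eigenvalue $N^2\int_0^1s^{N-1}P_\ell(2s-1)\,ds$. Thus \eqref{eq:var} gives
\[
\Var S(\varphi_m)=N^2\int_0^1s^{N-1}\big(1-P_\ell(2s-1)\big)\,ds
\leq\lambda_mN^2\int_0^1s^{N-1}(1-s)\,ds\leq\lambda_m\approx m .
\]
Since $\rho_1=N$, Lemma~\ref{lem:sum} applies with $b=1$.
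\end{proof}

\section{Zeros of the spherical GAF}

As in \cite[Lemma 20]{GA2}, we use only the law of $F$ at a single point. Combined with
Parseval's identity, this makes the covariance computation of \cite{GA1} unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:gaf}]
Regard $U(z)=\log\big(|F(z)|^2/(1+|z|^2)^N\big)$ as a function on the unit sphere. Almost
surely $F$ has degree $N$, and then $U$ is smooth at infinity. The planar Laplacian of
$U$, as a distribution, is $4\pi N(\mu_N-\Vol)$. By conformal invariance,
\[
S(f)-N\int f=-\int U\,\Delta f,\qquad f\in C^\infty(\mathbb{S}^2).
\]
So $S(\varphi_m)=-\lambda_m\hat U(m)$ for $m\geq1$, and in Lemma~\ref{lem:smooth}
\[
A^2=\frac1{N^2}\sum_{m\geq1}\lambda_me^{-2\lambda_mt}\,\hat U(m)^2
\leq\frac{\|U\|_2^2}{N^2t}.
\]
For each $z$ the variable $e^{U(z)}$ is exponential with mean one. Hence
$\E\|U\|_2^2=\int_0^\infty(\log s)^2e^{-s}\,ds$, a finite absolute constant. Take
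$t=1/N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan, ``A PDE approach to a 2-dimensional
matching problem,'' \emph{Probab. Theory Related Fields}, vol. 173, pp. 433--477, 2019.

\bibitem{Bor} B. Borda, ``Empirical measures and random walks on compact spaces in the
quadratic Wasserstein metric,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.},
vol. 59, no. 4, 2023.

\bibitem{BGM} B. Borda, P. Grabner and R. W. Matzke, ``Riesz energy, $L^2$ discrepancy,
and optimal transport of determinantal point processes on the sphere and the flat
torus,'' \emph{Mathematika}, vol. 70, no. 2, e12245, 2024.

\bibitem{BDG} R. Butez, S. Dallaporta and D. Garc\'ia-Zelada, ``On the Wasserstein
distance between a hyperuniform point process and its mean,'' arXiv:2404.09549, 2024.

\bibitem{DL} A. Deleporte and G. Lambert, ``Universality for free fermions and the local
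Weyl law for semiclassical Schr\"odinger operators,'' arXiv:2109.02121, 2021.

\bibitem{GA1} P. Garc\'ia Arias, ``Equidistribution of points in the Harmonic ensemble
for the Wasserstein distance,'' arXiv:2405.17298, 2024.

\bibitem{GA2} P. Garc\'ia Arias, ``Equidistribution of point processes on compact
manifolds for $p$-Wasserstein metrics,'' arXiv:2612.29069, 2026.

\bibitem{HS} E. M. Harrell II and J. Stubbe, ``On trace identities and universal
eigenvalue estimates for some partial differential operators,'' \emph{Trans. Amer. Math.
Soc.}, vol. 349, pp. 1797--1809, 1997.

\bibitem{Hor} L. H\"ormander, ``The spectral function of an elliptic operator,''
\emph{Acta Math.}, vol. 121, pp. 193--218, 1968.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of
Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical
Society, 2009.

\bibitem{Led} M. Ledoux, ``On optimal matching of Gaussian samples,'' \emph{Zap. Nauchn.
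Sem. POMI}, vol. 457, pp. 226--264, 2017.

\bibitem{LMO} M. Levi, J. Marzo and J. Ortega-Cerd\`a, ``Linear statistics of
determinantal point processes and norm representations,'' \emph{Int. Math. Res. Not.},
vol. 2024, no. 19, pp. 12869--12903, 2024.

\bibitem{Pey} R. Peyre, ``Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and
localization of Wasserstein distance,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 24,
pp. 1489--1501, 2018.

\bibitem{TGG} H.-S. Tran, P. Gupta and S. Ghosh, ``Determinantal sampling on general
spaces: fast approximation via diffusion geometry,'' arXiv:2607.06644, 2026.

\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}
\end{document}
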